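# A Short Proof of the Variational Regret Bounds for Online Accelerated Gradient Descent

Claude

*Autonomous unpublished manuscript*

#### Abstract

This note gives a short, self-contained proof of Yang's *static* and *dynamic* regret bounds for online accelerated gradient descent, with the same algorithm, assumptions and constants. The proof compares the optimal values of the two subproblems that the algorithm solves in each round. One chain of four inequalities replaces the original four lemmas, and one telescoping sum gives both bounds.

## 1 Introduction

Smooth cost functions that change slowly admit regret bounds governed by their variation [4, 8]. Yang [12] proved two such bounds for Nesterov's accelerated method. His proof, the only one of these bounds that we know of, follows the linear coupling analysis of [1]. It bounds the linearized regret of the mirror iterate, transfers that bound to the query point, and then transfers it to the point played. Recent work on acceleration with changing objectives [9] treats per-round tracking error for different algorithms.

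A shorter proof can be assembled from the offline literature, and this is the proper benchmark. Tseng [11, Proposition 1] (see also [7, Lemma 2]) reaches the required one-round inequality by evaluating a quadratic model at an auxiliary iterate, splitting and regrouping its linear part, and applying the three-point lemma of [3]. One can then sum as in [12], handling the cost terms and the divergence terms separately.

Here we work directly with the two objectives that define the algorithm. After rescaling, the minimum of the first is at most the minimum of the second. The first minimum bounds the new cost from above, and the second is bounded in terms of the comparator's cost. No regret is transferred between iterates, no model is regrouped, and no three-point identity is expanded. A single potential then accounts for the changes in both the cost and the comparator.

The contribution is the simpler organization; the ingredients are known. Comparing two minima by shrinking the feasible set goes back to Nesterov's analysis of his dual averaging scheme [10], and shrinking the comparator is central to Doikov and Nesterov [5]. Step (c) below is the linear case of the three-point lemma, proved in one line as in [5, Section 2]. The potential is of a standard type [2], and moving comparators are handled as in [6, 8]. In particular, Lemma 1 is a known inequality and its proof uses the same elementary facts as Tseng's, so the saving over the assembled proof is smaller than the saving over [12].

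## 2 Preliminaries and Notations

Let $\Omega\subseteq\mathbb R^d$ be a bounded convex set, and let $\|\cdot\|$ be any norm, with dual $\|\cdot\|_*$. In round $t$ the learner plays $\mathbf x_t\in\Omega$, pays $f_t(\mathbf x_t)$, and queries one gradient of $f_t$. As in [12], all minimizers written below are assumed to exist, which is automatic when $\Omega$ is closed. If $\mathbf x_*$ minimizes $\sum_t f_t$ and $\mathbf x_t^*$ minimizes $f_t$ over $\Omega$, the static and dynamic regrets are

$$\mathcal R_T^s=\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf x_*)\big),\qquad \mathcal R_T^d=\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf x_t^*)\big).$$

For the functional variation and the path variation we allow any numbers satisfying

$$V_T^f\ge\sum_{t=1}^{T-1}\sup_{\mathbf x\in\Omega}|f_{t+1}(\mathbf x)-f_t(\mathbf x)|,\qquad V_T^p\ge\sum_{t=1}^{T-1}\|\mathbf x_{t+1}^*-\mathbf x_t^*\|.$$

The quantities in [12] qualify, since they are these sums with one more nonnegative term. Table 1 compares the three proofs discussed above.

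| Proof | One round | Summation |
|---|---|---|
| [12], following [1] | three-point, descent, mirror regret and coupling lemmas | costs and divergences separately |
| [11] combined with [12] | three-point lemma and a one-step lemma | as in [12] |
| This note | one comparison of two minima | one potential for both theorems |

Table 1: Proofs of the variational regret bounds.

Let $\omega$ be differentiable and 1-strongly convex on $\Omega$, so that its Bregman divergence satisfies

$$V(\mathbf x,\mathbf y):=\omega(\mathbf x)-\omega(\mathbf y)-\langle\nabla\omega(\mathbf y),\mathbf x-\mathbf y\rangle\ge\tfrac12\|\mathbf x-\mathbf y\|^2.\tag{1}$$

The assumptions are those of [12]. Each holds for all $\mathbf x,\mathbf y\in\Omega$ and $1\le t\le T$.

**Assumption 1.** $V(\mathbf x,\mathbf y)\le R$, where $R>0$.

**Assumption 2.** $0\le f_t(\mathbf x)\le B$, where $B>0$.

**Assumption 3.** $f_t$ is convex and differentiable, and $\|\nabla f_t(\mathbf x)-\nabla f_t(\mathbf y)\|_*\le L\|\mathbf x-\mathbf y\|$.

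Integrating the last condition along the segment from $\mathbf y$ to $\mathbf x$ gives the usual bound

$$f_t(\mathbf x)-f_t(\mathbf y)-\langle\nabla f_t(\mathbf y),\mathbf x-\mathbf y\rangle\le\int_0^1 Ls\|\mathbf x-\mathbf y\|^2\,ds=\tfrac L2\|\mathbf x-\mathbf y\|^2.\tag{2}$$

## 3 Online Accelerated Gradient Descent Method

We recall the method, naming its two objectives, and then state and prove the bounds.

### 3.1 The Gradient Step and the Mirror Step

The parameters are $\alpha,\gamma>0$ and $\tau\in(0,1]$.

**Algorithm 1** ([12]). Start from $\mathbf x_1=\mathbf z_1\in\Omega$. For $t=1,\dots,T$:

1. Play $\mathbf x_t$. Set $\mathbf y_t=(1-\tau)\mathbf x_t+\tau\mathbf z_t$ and query $\mathbf g_t=\nabla f_t(\mathbf y_t)$.
2. (Gradient step) Let $\mathbf x_{t+1}$ minimize over $\Omega$ the function
$$q_t(\mathbf u)=\langle\mathbf g_t,\mathbf u-\mathbf y_t\rangle+\tfrac\gamma2\|\mathbf u-\mathbf y_t\|^2.$$
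3. (Mirror step) Let $\mathbf z_{t+1}$ minimize over $\Omega$ the function
$$m_t(\mathbf u)=\alpha\langle\mathbf g_t,\mathbf u-\mathbf z_t\rangle+V(\mathbf u,\mathbf z_t).$$

### 3.2 Variational Regret Bounds

The theorems are numbered as in [12], and Assumptions 1–3 are in force.

**Theorem 4.** (Static Regret) Let $\gamma\ge\max\Big\{L,\frac{B+V_T^f}{R}\Big\}$, $\alpha=\sqrt{\frac{R}{\gamma(B+V_T^f)}}$ and $\tau=\frac1{\alpha\gamma}$. Then $\tau\le1$ and

$$\mathcal R_T^s\le2\sqrt{\gamma R(B+V_T^f)}.$$

**Theorem 5.** (Dynamic Regret) Suppose also that $V(\mathbf x,\mathbf z)-V(\mathbf y,\mathbf z)\le G\|\mathbf x-\mathbf y\|$ for all $\mathbf x,\mathbf y,\mathbf z\in\Omega$. Let $\gamma\ge\max\Big\{L,\frac{B+V_T^f}{R+GV_T^p}\Big\}$, $\alpha=\sqrt{\frac{R+GV_T^p}{\gamma(B+V_T^f)}}$ and $\tau=\frac1{\alpha\gamma}$. Then $\tau\le1$ and

$$\mathcal R_T^d\le2\sqrt{\gamma(B+V_T^f)(R+GV_T^p)}.$$

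Both follow from one lemma, which bounds the regret of a round by the drop in a potential.

**Lemma 1.** Let $\gamma\ge L$, $\tau=\frac1{\alpha\gamma}\le1$ and $c=\tau/\alpha=\gamma\tau^2$. For every $\mathbf u\in\Omega$,

$$\tau\big(f_t(\mathbf x_t)-f_t(\mathbf u)\big)\le\big[f_t(\mathbf x_t)+cV(\mathbf u,\mathbf z_t)\big]-\big[f_t(\mathbf x_{t+1})+cV(\mathbf u,\mathbf z_{t+1})\big].$$

*Proof of Lemma 1.* For $\mathbf u\in\Omega$ put $\bar{\mathbf u}=(1-\tau)\mathbf x_t+\tau\mathbf u\in\Omega$. Then $\bar{\mathbf u}-\mathbf y_t=\tau(\mathbf u-\mathbf z_t)$, so

$$c\,m_t(\mathbf u)=\langle\mathbf g_t,\bar{\mathbf u}-\mathbf y_t\rangle+cV(\mathbf u,\mathbf z_t).\tag{3}$$

We have

$$\begin{aligned}
f_t(\mathbf x_{t+1})-f_t(\mathbf y_t)&\overset{(a)}\le\min_\Omega q_t\overset{(b)}\le c\min_\Omega m_t\overset{(c)}\le c\,m_t(\mathbf u)-cV(\mathbf u,\mathbf z_{t+1})\\
&\overset{(d)}\le f_t(\bar{\mathbf u})-f_t(\mathbf y_t)+cV(\mathbf u,\mathbf z_t)-cV(\mathbf u,\mathbf z_{t+1}),
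\end{aligned}$$

for the following reasons.

(a) This is (2) at the minimizer $\mathbf x_{t+1}$ of $q_t$, with $\gamma\ge L$.

(b) By (1), $cV(\mathbf u,\mathbf z_t)\ge\frac\gamma2\|\bar{\mathbf u}-\mathbf y_t\|^2$. So (3) gives $c\,m_t(\mathbf u)\ge q_t(\bar{\mathbf u})$ for every $\mathbf u\in\Omega$.

(c) Since $m_t-\omega$ is affine, $m_t$ also has Bregman divergence $V$. Hence $m_t(\mathbf u)-m_t(\mathbf z_{t+1})-V(\mathbf u,\mathbf z_{t+1})=\langle\nabla m_t(\mathbf z_{t+1}),\mathbf u-\mathbf z_{t+1}\rangle$. This is nonnegative because $\mathbf z_{t+1}$ minimizes $m_t$ over the convex set $\Omega$.

(d) This is (3) and the convexity of $f_t$.

Cancel $f_t(\mathbf y_t)$ and use $f_t(\bar{\mathbf u})\le(1-\tau)f_t(\mathbf x_t)+\tau f_t(\mathbf u)$. $\square$

*Proof of Theorems 4 and 5.* Take $\mathbf u_t=\mathbf x_*$ and $D=R$ for Theorem 4. Take $\mathbf u_t=\mathbf x_t^*$ and $D=R+GV_T^p$ for Theorem 5. With $F=B+V_T^f$, the parameters in both cases give $\tau=\sqrt{F/(\gamma D)}\le1$ and $c=F/D$.

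Let $\mathbf s_t=(\mathbf x_t,\mathbf z_t)$ and $\Phi_t(\mathbf x,\mathbf z)=f_t(\mathbf x)+cV(\mathbf u_t,\mathbf z)\ge0$. Summing Lemma 1 and dropping $-\Phi_T(\mathbf s_{T+1})$ gives

$$\tau\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf u_t)\big)\le\sum_{t=1}^T\big(\Phi_t(\mathbf s_t)-\Phi_t(\mathbf s_{t+1})\big)\le\Phi_1(\mathbf s_1)+\sum_{t=1}^{T-1}(\Phi_{t+1}-\Phi_t)(\mathbf s_{t+1}).$$

Here $\Phi_1(\mathbf s_1)\le B+cR$. In Theorem 4 the comparator is fixed, so the last sum is at most $V_T^f$. In Theorem 5 it is at most $V_T^f+cGV_T^p$, by the Lipschitz hypothesis on $V$. In both cases the right side is at most $F+cD=2F$, so the regret is at most $2F/\tau=2\sqrt{\gamma FD}$. $\square$

The proof never uses that $\mathbf x_t^*$ minimizes $f_t$. The bound of Theorem 5 therefore holds against every comparator sequence in $\Omega$ of path length at most $V_T^p$.

### References

[1] Zeyuan Allen-Zhu and Lorenzo Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. arXiv:1407.1537, 2014.

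[2] Nikhil Bansal and Anupam Gupta. Potential-function proofs for first-order methods. arXiv:1712.04581, 2017.

[3] Gong Chen and Marc Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

[4] Chao-Kai Chiang, Tianbao Yang, Chia-Jung Lee, Mehrdad Mahdavi, Chi-Jen Lu, Rong Jin, and Shenghuo Zhu. Online optimization with gradual variations. In *COLT*, 2012.

[5] Nikita Doikov and Yurii Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM Journal on Optimization*, 2020. arXiv:1912.07972.

[6] Eric C. Hall and Rebecca M. Willett. Online optimization in dynamic environments. arXiv:1307.5944, 2013.

[7] Filip Hanzely, Peter Richtárik, and Lin Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. arXiv:1808.03045, 2018.

[8] Ali Jadbabaie, Alexander Rakhlin, Shahin Shahrampour, and Karthik Sridharan. Online optimization: Competing with dynamic comparators. In *AISTATS*, 2015.

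[9] Tomoya Kamijima, Naoki Marumo, and Akiko Takeda. Accelerated proximal gradient method for non-strongly convex time-varying optimization. arXiv:2610.11425, 2026.

[10] Yurii Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1):127–152, 2005.

[11] Paul Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[12] Tianbao Yang. Online accelerated gradient descent and variational regret bounds. Note, The University of Iowa, May 2016.
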